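\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=3cm,bottom=3.5cm,left=2.5cm,right=2.5cm]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\begin{center}
{\Large\textbf{A sharp threshold for estimating the drift parameter of
$\alpha$-Brownian bridges from the occupation measure}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $T,\alpha>0$, and let $X$ be the $\alpha$-Brownian bridge
$dX_t=-\alpha\frac{X_t}{T-t}dt+dW_t$, $X_0=0$. The path of $X$ determines
$\alpha$. We ask whether the values of $X$ still do so once their dates are
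erased, and prove that they do not: for every $\alpha$, the law of the occupation
measure of $X$ is equivalent to that of Brownian motion on $[0,T]$. For the drift
$-\alpha X_t/(T-t)^\gamma$, $\gamma\geq1$, this remains true if and only if
$\gamma<\frac43$. For $\gamma\geq\frac43$ we construct a consistent estimator of
$\alpha$ from the occupation measure, with a central limit theorem at
$\gamma=\frac43$. The proof gives a Girsanov-type theorem for occupation measures
in which the energy of the drift may diverge like $(T-t)^{-\kappa}$ for any
$\kappa<\frac13$. The exponent $\frac13$ is optimal.
\end{abstract}

\noindent{\bf Keywords:} $\alpha$-Brownian bridge, drift estimation, occupation
measure, equivalence and singularity, Ray--Knight theorems.

\noindent{\bf 2020 Mathematics Subject Classification:} 60G30; 60J55; 62M05.

\section{Introduction}

Let $T>0$ be given and let $W$ be a standard Brownian motion. The
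$\alpha$-Brownian bridge is the solution of
\begin{equation}\label{bridge}
X_0=0;\qquad dX_t=-\alpha\frac{X_t}{T-t}\,dt+dW_t,\qquad 0\leq t<T.
\end{equation}
It returns to $0$ at time $T$, and the unknown parameter $\alpha>0$ measures the
force that brings it back.

This process was proposed in \cite{BS} as a model for the arbitrage profit on a
futures contract. See \cite{Mansuy,GT} for its further study, and \cite{BK,HR} for
bridges in which $\alpha/(T-t)$ is replaced by other functions of time. Inference
on $\alpha$ has centred on the maximum likelihood estimator (MLE)
\[
\widetilde\alpha_t=-\left(\int_0^t\frac{X_s}{T-s}\,dX_s\right)\bigg/
\left(\int_0^t\frac{X_s^2}{(T-s)^2}\,ds\right),
\]
whose behaviour as $t\uparrow T$ is well understood:
\begin{itemize}
\item it is strongly consistent, so that the laws of the path for different
$\alpha\geq0$ are mutually singular, see \cite[Theorem 4.1]{BP1};
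\item its limit law is Cauchy if $\alpha<\frac12$, a ratio of Brownian
functionals if $\alpha=\frac12$, and normal if $\alpha>\frac12$, see \cite{BP2};
\item if $\alpha>\frac12$, its Kolmogorov distance to the normal law has the exact
order $|\log(T-t)|^{-1/2}$, see \cite{EM}, and also \cite{EMO} for approximate
MLEs.
\end{itemize}
The MLE weights each value $X_s$ according to its date $s$. Suppose that the
dates are lost. What remains is the histogram of the path, that is, the occupation
measure
\[
\mu(A):=\int_0^T\ind_A(X_s)\,ds,\qquad A\subset\R\ \text{Borel}.
\]
Does $\mu$ still determine $\alpha$? We have not found this question in the
literature. We answer it for \eqref{bridge} and, more generally, for the bridges
\begin{equation}\label{gbridge}
X_0=0;\qquad dX_t=-\alpha\frac{X_t}{(T-t)^\gamma}\,dt+dW_t,\qquad \gamma\geq1.
\end{equation}
Write $\Lc_{\alpha,\gamma}$ for the law of $\mu$. We show that, for all distinct
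$\alpha,\beta\geq0$,
\[
\Lc_{\alpha,\gamma}\sim\Lc_{\beta,\gamma}\quad\text{if }1\leq\gamma<\tfrac43,
\qquad\qquad
\Lc_{\alpha,\gamma}\perp\Lc_{\beta,\gamma}\quad\text{if }\gamma\geq\tfrac43,
\]
where $\sim$ denotes equivalence and $\perp$ singularity (Theorems \ref{thm2} and
\ref{thm3}). Thus the occupation measure of an $\alpha$-Brownian bridge has exactly
the same almost sure properties as that of a Brownian motion. From undated
observations one can neither estimate $\alpha$ consistently nor test consistently
whether there is any pinning. For $\gamma\geq\frac43$ we give an explicit
consistent estimator. We also treat \eqref{bridge} with $X_0\neq0$. In that case
$\mu$ reveals $\alpha$ precisely when the path never changes sign, an event which
has positive probability if and only if $\alpha<\frac12$.

The method applies to general drifts $b(t,X_t)$. Girsanov's theorem gives absolute
continuity of the path when the energy $\int_0^Tb^2\,dt$ is finite. We prove that
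for the occupation measure it is enough that
$\E\int_0^tb^2\,ds=O((T-t)^{-\kappa})$ with $\kappa<\frac13$, provided that the path
ends in the interior of its range (Theorem \ref{thm1}). This fails for
$\kappa=\frac13$.

The value $\frac43$ can be guessed as follows. For $1<\gamma<2$, the end of the path
creates a cusp $|x|^{2/\gamma-1}$ in the mean of the density of $\mu$. This density
fluctuates in $x$ like a Brownian motion, and the cusp lies locally in the
Cameron--Martin space exactly when $\gamma<\frac43$. A proof must deal with the facts
that the contribution of the end of the path is random and as rough as the rest,
and that the total mass of $\mu$ is fixed. We cut the end of the path into
pieces and show that they can be absorbed, one at a time, by the local time of a
single earlier crossing. To do so we combine Ray's theorem \cite{Ray}, F\"ollmer's
representation of entropy by a drift \cite{Follmer}, and the additivity of squared
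Bessel processes \cite{SW}.

For comparison, consider the ergodic Ornstein--Uhlenbeck process
$dY_s=-\theta Y_s\,ds+dW_s$ on $[0,S]$. There the dates are not needed, since
$S/(2\int_0^SY_s^2ds)$ is an efficient estimator of $\theta$. The substitution
$Y_s=X_t/\sqrt{T-t}$, $s=\log\frac{T}{T-t}$, turns \eqref{bridge} into this equation
with $\theta=\alpha-\frac12$, but it cannot be performed without the dates. The
closest earlier works known to us concern the information carried by Brownian
occupation measures: see \cite{Aldous,WY} for the law of a path given its local
times, and \cite{PPPY,ZZ} for reconstruction in higher dimensions. In \cite{AP}, a
rearrangement of the path shows that two particular processes with singular laws
have identically distributed occupation measures. Girsanov's theorem was combined
with the Ray--Knight theorems in \cite{NRW}, for a drift depending on the local
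time. Finally, the special case $\Lc_{1,1}\sim\Lc_{0,1}$ of our result can be read
off from Ray's theorem.

Section 2 collects the facts on local times and entropy that we use. Section 3
proves the absolute continuity results. Section 4 establishes the threshold
$\frac43$ and studies the estimator.

\section{Preliminaries}

We refer to \cite{KS,RY} for background. Let $\Cc$ be the space of continuous
functions on $\R$, with the topology of locally uniform convergence. A measure with
a continuous density is identified with that density.\\

\noindent$\bullet$ \textbf{Total variation.} We write $\|p\|$ for the total
variation norm of a signed measure, and
$d_{TV}(F,G):=\sup_A|\PP(F\in A)-\PP(G\in A)|$. This distance is lower
semicontinuous for convergence in law. For measures on a space of functions,
$p*\nu$ is the image of $p\otimes\nu$ under addition. If $\nu$ is a probability, then
$\|p*\nu\|\leq\|p\|$.\\

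\noindent$\bullet$ \textbf{Diffusions and local times.} A \emph{drift} is a Borel
function $b$ on $[0,T)\times\R$ such that $|b(s,x)|/(1+|x|)$ is bounded on
$[0,t]\times\R$ for each $t<T$. The equation $dX_t=b(t,X_t)dt+dW_t$, $X_s=z$, has a
unique solution in law, denoted by $\PP^b_{s,z}$, and $(t,X_t)$ is strong Markov. On
$[s,t]$, $t<T$, this law is equivalent to the Wiener measure started at $z$, with
relative entropy $\frac12\E^b_{s,z}\int_s^tb(r,X_r)^2dr<\infty$. Hence the occupation
measure of $(X_r)_{s\leq r\leq t}$ has a density $L_{s,t}\in\Cc$. The Barlow--Yor
inequality for continuous semimartingales \cite{BY1,BY2} gives, for $p\geq1$,
\begin{equation}\label{BY}
\Big\|\sup_xL_{s,t}(x)\Big\|_{L^p}\leq
C_p\left(\sqrt{t-s}+\Big\|\int_s^t|b(r,X_r)|\,dr\Big\|_{L^p}\right).
\end{equation}

\noindent$\bullet$ \textbf{Ray--Knight theorems.} Let $B$ be a Brownian motion with
local times $L$. The following statements can be found in \cite{Ray},
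\cite{BiY} and \cite[Part I, Chapter V]{BoS}.
\begin{itemize}
\item[(a)] Let $B_0=a$, and let $\sigma$ be the hitting time of $a'\neq a$. Then
$L_{0,\sigma}$ vanishes beyond $a'$. Read from $a'$ in the direction of $a$, it is a
Markov process: a squared Bessel process started at $0$, of dimension $2$ as far as
the level $a$ and of dimension $0$ afterwards.
\item[(b)] Let $B_0=z$, and let $\zeta$ be an independent exponential time of rate
$\lambda^2/2$. Condition on $B_\zeta=y$. For every $y\in\R$, this means that the path
is a Brownian bridge from $z$ to $y$ of random duration. Then $L_{0,\zeta}(z)$ is
exponential with mean $1/\lambda$, and $Y^\pm_r:=L_{0,\zeta}(z\pm r)$, $r\geq0$, are
distributed as the strong solutions, started from this value, of
\begin{equation}\label{ray}
dY^\pm_r=\left(2\,\ind_{\{r<\pm(y-z)\}}-2\lambda Y^\pm_r\right)dr
+2\sqrt{Y_r^\pm}\,dB^\pm_r,
\end{equation}
where $(B^+,B^-)$ is a planar Brownian motion independent of the initial value.
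\end{itemize}

\noindent$\bullet$ \textbf{Entropy and drift.} Let $\QQ_0$ be the joint law of a
random vector $\xi$ and an independent planar Brownian motion $B$. Let $\QQ$ have
relative entropy $K<\infty$ with respect to $\QQ_0$. Then there is a process $\eta$,
adapted to the filtration generated by $\xi$ and $B$, such that
$B-\int_0^\cdot\eta_r\,dr$ is a $\QQ$-Brownian motion in this filtration, and
\begin{equation}\label{follmer}
\E_\QQ\int_0^\infty|\eta_r|^2dr\leq2K.
\end{equation}
See \cite{Follmer}, or apply \cite[Theorems 2.1 and 2.3]{Leonard} on each bounded
interval. Recall also that relative entropy does not increase under measurable
maps.\\

\noindent$\bullet$ \textbf{A reference process.} Let $\Lambda=(\Lambda(x))_{x\in\R}$ be
the stationary solution of
\begin{equation}\label{Lambda}
d\Lambda_r=(4-2\Lambda_r)\,dr+2\sqrt{\Lambda_r}\,dw_r,
\end{equation}
an equation for which pathwise uniqueness holds. It is the squared norm of a
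stationary Ornstein--Uhlenbeck process in $\R^4$, so it is positive and reversible.
For every $z$, the processes $\Lambda(z\pm\cdot)$ solve \eqref{Lambda} with Brownian
motions $w^\pm$ that are independent of each other and of $\Lambda(z)$. The density
of $\Lambda(z)$ is $ve^{-v}$, $v>0$, whence
\begin{equation}\label{gamma}
\E\left[1/\Lambda(z)\right]=1,\qquad
d_{TV}(\Lambda(z)+l,\Lambda(z))\leq1\wedge l\leq\sqrt l,\quad l\geq0.
\end{equation}

In the sequel $\Lambda$ is independent of all other processes, and $Z$ is a
standard normal variable. The letters $c,C$ stand for positive constants whose
values may vary. They may depend on the fixed parameters of a statement, and in
Lemmas \ref{block} and \ref{tail} they depend on $T$ only.

\section{Absolute continuity of the law of the occupation measure}

We first introduce the quantities which measure the effect of a piece of path on
$\mu$. For a drift $b$, $s<T$ and $z\in\R$, put $\bar s:=(s+T)/2$ and
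\[
H:=\E^b_{s,z}\int_s^{\bar s}b(r,X_r)^2dr,\qquad
m:=\E^b_{s,z}\|L_{s,\bar s}\|_\infty,
\]
\[
\psi^b(s,z):=\left((1+H)\,m+\sqrt{(T-s)(1+H)}\right)^{1/2}.
\]
By \eqref{BY} and the Cauchy--Schwarz inequality, both $m$ and
$\E^b_{s,z}\sup_{s\leq r\leq\bar s}|X_r-z|$ are at most $C\sqrt{(T-s)(1+H)}$. In
particular,
\begin{equation}\label{psiH}
\psi^b(s,z)\leq C(T-s)^{1/4}(1+H)^{3/4}.
\end{equation}
Let $U_0,U_1,\ldots$ be independent, uniform on $[0,\frac12]$, and independent of
$X$. Given $t<T$, set
\[
\tau_0:=t,\qquad\tau_{k+1}:=\tau_k+U_k(T-\tau_k),\qquad
\Psi^b(t,z):=\sum_{k\geq0}\E^b_{t,z}\,\psi^b(\tau_k,X_{\tau_k}).
\]
Then $\tau_k\uparrow T$ almost surely and, for $\delta>0$,
\begin{equation}\label{geom}
\sum_{k\geq0}\E(T-\tau_k)^\delta=\frac{(T-t)^\delta}{1-\E(1-U_0)^\delta}.
\end{equation}

The theorems of this section rest on five lemmas. The first shows that, once
$\Lambda$ is added, the energy of a piece of path counts only after multiplication
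by the height of its local time.

\begin{lemma}\label{block}
Let $u:=T-s$ and $\ell:=L_{s,s+uU_0}$. Under $\PP^b_{s,z}$,
\[
d_{TV}(\Lambda+\ell,\Lambda)\leq C\psi^b(s,z).
\]
\end{lemma}

\begin{proof}
Put $y:=X_{s+uU_0}$ and $\lambda:=\sqrt{2/u}$. Compare our piece of path, together
with its duration, with a Brownian motion started at $z$ and run for an independent
exponential time of mean $u$. The relative entropy is
\[
\E\log\frac{2/u}{e^{-U_0}/u}+\frac12\E\int_s^{s+uU_0}b(r,X_r)^2dr
\leq\log2+\frac14+\frac H2\leq1+\frac H2 .
\]
So the law of $(y,\ell)$ has a density $F$ with respect to its Brownian counterpart,
with relative entropy at most $1+H/2$.

Use \eqref{ray} to realize the Brownian counterpart as a functional of
$\xi=(y,\ell(z))$ and $(B^+,B^-)$ under a law $\QQ_0$, and set $\QQ:=F(y,\ell)\,\QQ_0$.
Under $\QQ$, the pair $(y,\ell)$ has the law that we wish to study. By
\eqref{follmer}, $dB^\pm=d\widetilde B^\pm+\eta^\pm dr$, where $\widetilde B$ is a planar
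$\QQ$-Brownian motion and $\E_\QQ\int_0^\infty|\eta_r|^2dr\leq2+H$.

Adjoin $\Lambda$, enlarge the filtration by $\Lambda(z)$ and $w^\pm$, and put
$\Lambda^\pm_r:=\Lambda(z\pm r)$ and $S^\pm:=\Lambda^\pm+Y^\pm$. Adding \eqref{ray} and
\eqref{Lambda} gives
\[
dS^\pm_r=(4-2S^\pm_r)\,dr+2\sqrt{S^\pm_r}\left(d\widehat w^\pm_r+\theta^\pm_r\,dr\right),
\]
where
\[
d\widehat w^\pm=\frac{\sqrt{\Lambda^\pm}\,dw^\pm+\sqrt{Y^\pm}\,d\widetilde B^\pm}{\sqrt{S^\pm}},
\qquad
\theta^\pm_r=\frac{\ind_{\{r<\pm(y-z)\}}+(1-\lambda)Y^\pm_r+\sqrt{Y^\pm_r}\,\eta^\pm_r}
{\sqrt{S^\pm_r}}.
\]
By L\'evy's theorem, $\widehat w$ is a planar Brownian motion. Let
$\Theta:=\int_0^\infty|\theta_r|^2dr$. We have $S^\pm\geq\Lambda^\pm$, and the numerators of
$\theta^\pm$ are independent of $\Lambda$. We integrate first over $\Lambda$, using
Jensen's inequality and \eqref{gamma}. Since $\int\ell^2\leq\frac u2\|\ell\|_\infty$, this
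gives
\begin{align}
\E_\QQ\sqrt\Theta&\leq\E_\QQ\left[|y-z|^{1/2}
+(1+\lambda)\Big(\frac u2\|\ell\|_\infty\Big)^{1/2}
+\Big(\|\ell\|_\infty\int_0^\infty|\eta_r|^2dr\Big)^{1/2}\right]\nonumber\\
&\leq C\big(u(1+H)\big)^{1/4}+(\sqrt T+1)\sqrt m+\sqrt{m(2+H)}
\ \leq\ C\psi^b(s,z).\label{Theta}
\end{align}

Let $M$ be the stochastic exponential of $-\int\theta\cdot d\widehat w$, and let
$\rho\in(0,\infty]$ be its hitting time of $2$. The martingale $M_{\cdot\wedge\rho}$ is
bounded, and its limit $M_\rho$ is positive because $\Theta<\infty$. Thus
$\widetilde\QQ:=M_\rho\,\QQ$ is a probability equivalent to $\QQ$, and the two agree at
$r=0$. By the Burkholder--Davis--Gundy inequality,
\begin{equation}\label{davis}
\QQ(\rho<\infty)+\|\widetilde\QQ-\QQ\|\leq2\,\E_\QQ\sup_r|M_{r\wedge\rho}-1|
\leq C\,\E_\QQ\sqrt\Theta.
\end{equation}
Under $\widetilde\QQ$, the process $\widehat w+\int_0^{\cdot\wedge\rho}\theta_r\,dr$ is a planar
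Brownian motion. Let $\widetilde S^\pm$ be the solutions of \eqref{Lambda} driven by its
two components and started at $\Lambda(z)+\ell(z)$. By pathwise uniqueness,
$\widetilde S^\pm=S^\pm$ on $\{\rho=\infty\}$. The law of $(\widetilde S^+,\widetilde S^-)$ under
$\widetilde\QQ$ differs from that of $(\Lambda^+,\Lambda^-)$ under $\QQ$ only through the
initial value. By \eqref{gamma}, these two laws are at distance at most
$\E_\QQ\sqrt{\ell(z)}\leq\sqrt m$. Together with \eqref{Theta} and \eqref{davis}, this
proves the lemma.
\end{proof}

\begin{lemma}\label{tail}
Suppose that $\Psi^b(t,z)<\infty$. Then, $\PP^b_{t,z}$-almost surely,
$X_T:=\lim_{r\uparrow T}X_r$ exists and $L_{t,r}$ converges uniformly to some
$L_{t,T}\in\Cc$. Moreover,
\[
d_{TV}(\Lambda+L_{t,T},\Lambda)
+\E^b_{t,z}\Big[1\wedge\Big(\|L_{t,T}\|_\infty+\sup_{t\leq r<T}|X_r-z|\Big)\Big]
\leq C\Psi^b(t,z).
\]
\end{lemma}

\begin{proof}
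Let $D_k:=\|L_{\tau_k,\tau_{k+1}}\|_\infty+\sup_{\tau_k\leq r\leq\tau_{k+1}}|X_r-X_{\tau_k}|$.
By the Markov property,
\[
\E[1\wedge D_k]\leq\E\sqrt{D_k}\leq C\,\E\,\psi^b(\tau_k,X_{\tau_k}).
\]
Hence $\sum_kD_k<\infty$ almost surely. This gives the two limits, and summing over
$k$ bounds the second term.

Next, condition on $\tau_0,\ldots,\tau_k$ and on the path up to $\tau_k$. Then
$L_{t,\tau_k}$ is a fixed function, and Lemma \ref{block} applies to
$L_{\tau_k,\tau_{k+1}}$. Therefore
\[
d_{TV}(\Lambda+L_{t,\tau_{k+1}},\Lambda+L_{t,\tau_k})\leq C\,\E\,\psi^b(\tau_k,X_{\tau_k}).
\]
The triangle inequality and lower semicontinuity bound the first term.
\end{proof}

We now replace $\Lambda$ by the local time of a crossing. For $a\neq a'$, let
$\sigma_0$ be the first visit to $a$, and let $\sigma$ be the first visit to $a'$ after
$\sigma_0$.

\begin{lemma}\label{transfer}
Let $J$ be a compact interval lying strictly between $a$ and $a'$. Let $\ell_n$ be
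random elements of $\Cc$, with laws $\nu_n$, such that
\[
d_{TV}(\Lambda+\ell_n,\Lambda)\to0,\qquad\|\ell_n\|_\infty\to0\ \text{in probability},
\qquad\PP(\ell_n=0\text{ outside }J)\to1.
\]
Let $q$ be a finite measure which is absolutely continuous with respect to the law
of $L_{0,\sigma}$ for a Brownian motion started at some $x\in\R$. Then
$\|q*\nu_n-q\|\to0$.
\end{lemma}

\begin{proof}
Replacing $\ell_n$ by $0$ on an event of vanishing probability, we may assume that
$\ell_n=0$ outside $J$, and hence at the endpoints of $J$. Call a finite measure $p$
on $\Cc$ \emph{stable} if $\|p*\nu_n-p\|\to0$. We use the same word on $C(J)$, with
$\ell_n$ restricted to $J$.

If $p$ is stable, then so is every finite measure $gp$ with $g\in L^1(p)$. Indeed,
for $g$ bounded and continuous,
\[
\|(gp)*\nu_n-gp\|\leq\iint|g(f)-g(f+\ell)|\,p(df)\,\nu_n(d\ell)
+\|g\|_\infty\|p*\nu_n-p\|\longrightarrow0,
\]
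and such functions are dense in $L^1(p)$.

Let $p$ be the Brownian law of $L_{\sigma_0,\sigma}$, and let $p_J$ be its image in
$C(J)$. By the Ray--Knight theorem (a), $p_J$ is the law of a squared Bessel process
of dimension $2$ on a compact interval of positive times. This process is positive,
has a density at the first of these times, and has the same diffusion coefficient
as $\Lambda$. By Girsanov's theorem and the reversibility of $\Lambda$, the measure
$p_J$ is absolutely continuous with respect to the law of $\Lambda|_J$. The latter is
stable by assumption, so $p_J$ is stable.

By the Markov property in (a), $p$ is obtained from $p_J$ through a kernel which
extends a function outside $J$ using only its values at the endpoints of $J$. Adding
$\ell_n$ does not change these values. So the same kernel maps $p_J*\nu_n$ to
$p*\nu_n$, and $p$ is stable. The Brownian law of $L_{0,\sigma}$ is the convolution of
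$p$ with the law of $L_{0,\sigma_0}$. It is therefore stable, and so is $q$.
\end{proof}

\begin{lemma}\label{compare}
Let $b_1,b_2$ be drifts and $x\in\R$. For $i=1,2$, let $\PP^{t,i}$ be the law of the
process started at $x$ with drift $b_1$ on $[0,t)$ and drift $b_i$ on $[t,T)$. Suppose
that, for some $C,\delta>0$ and $t_*<T$,
\begin{equation}\label{cond}
\E^{t,i}\,\psi^{b_i}(s,X_s)\leq C(T-s)^\delta,\qquad t_*\leq t\leq s<T,\quad i=1,2.
\end{equation}
Then $X_T$ exists $\PP^{b_1}_{0,x}$-almost surely and, for every Borel set $A$ of
measures,
\[
\PP^{b_2}_{0,x}(\mu\in A)=0\quad\Longrightarrow\quad
\PP^{b_1}_{0,x}\left(\mu\in A,\ \inf X<X_T<\sup X\right)=0.
\]
\end{lemma}

\begin{proof}
Write $\PP:=\PP^{b_1}_{0,x}=\PP^{t,1}$. The times $\tau_k$ are independent of $X$, so
\eqref{cond} and \eqref{geom} give
\begin{equation}\label{Psi}
\E\,\Psi^{b_i}(t,X_t)\leq C(T-t)^\delta,\qquad t\geq t_*,\quad i=1,2.
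\end{equation}
By Lemma \ref{tail}, $X_T$ exists. Let $\PP^{b_2}_{0,x}(\mu\in A)=0$. The two drifts give
equivalent laws on $[0,t]$, so $\PP^{t,2}\sim\PP^{b_2}_{0,x}$ and
\begin{equation}\label{null}
\PP^{t,2}(\mu\in A)=0\qquad\text{for all }t<T.
\end{equation}

If $\inf X<X_T<\sup X$, then there are rationals $a\neq a'$ and $t_0<T$, and a compact
interval $J$ with rational endpoints lying strictly between $a$ and $a'$, such that
$\sigma<t_0$ and $X_T$ belongs to the open middle third $I$ of $J$. We fix such data.
It suffices to prove that
\begin{equation}\label{goal}
\PP(\mu\in A,\ \sigma<t_0,\ X_T\in I)=0.
\end{equation}
Let $\pi(ds):=\PP(\sigma\in ds,\ \sigma<t_0)$, let $q_s$ be the conditional law of
$L_{0,\sigma}$ given $\sigma=s$, and let $q:=\int q_s\,\pi(ds)$. Since $\PP$ is equivalent to
the Wiener measure on $[0,t_0]$, Lemma \ref{transfer} applies to $q$. For
$t>t_0\vee t_*$, set
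\[
G_t:=\left\{z\in I:\ \Psi^{b_1}(t,z)+\Psi^{b_2}(t,z)\leq(T-t)^{\delta/2}\right\}.
\]
For $z\in G_t$, let $\nu^i_{t,z}$ be the law of $L_{t,T}$ under $\PP^{b_i}_{t,z}$. By Lemma
\ref{tail}, if $t_n\uparrow T$ and $z_n\in G_{t_n}$, then both sequences $\nu^i_{t_n,z_n}$
satisfy the assumptions of Lemma \ref{transfer}. Hence
\[
\sup_{z\in G_t}\|q*\nu^1_{t,z}-q*\nu^2_{t,z}\|\longrightarrow0\qquad\text{as }t\uparrow T.
\]
Put $\varphi_t(s,z):=\|q_s*\nu^1_{t,z}-q_s*\nu^2_{t,z}\|$ for $z\in G_t$, and $\varphi_t(s,z):=0$
otherwise. Both measures $q_s*\nu^i_{t,z}$ are carried by the functions of integral
$s+T-t$. These sets are disjoint for different $s$, so no cancellation occurs when
we integrate over $s$. Thus
\begin{equation}\label{phi}
\sup_{z\in G_t}\int\varphi_t(s,z)\,\pi(ds)
=\sup_{z\in G_t}\|q*\nu^1_{t,z}-q*\nu^2_{t,z}\|\longrightarrow0.
\end{equation}

On $\{\sigma<t_0,\ X_t\in G_t\}$ we have $\mu=L_{0,\sigma}+L_{\sigma,t}+L_{t,T}$. Condition on
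$\sigma$ and on $(X_r)_{\sigma\leq r\leq t}$, whose joint law on this event is the same under
$\PP^{t,1}$ and $\PP^{t,2}$. The middle term is then fixed. Since $X_\sigma=a'$, the strong
Markov property shows that under $\PP^{t,i}$ the other two terms are independent, with
laws $q_\sigma$ and $\nu^i_{t,X_t}$. In view of \eqref{null},
\begin{equation}\label{key}
\PP(\mu\in A,\ \sigma<t_0,\ X_t\in G_t)\leq\E\left[\varphi_t(\sigma,X_t);\ \sigma<t_0\right].
\end{equation}

Given $\sigma=s<t_0$, the variable $X_{t_0}$ has a density, while its unconditional law
is equivalent to Lebesgue measure. So, on $\{\sigma<t_0\}$, the pair $(\sigma,X_{t_0})$ has a
density $g$ with respect to the product of $\pi$ and the law of $X_{t_0}$. By the Markov
property at $t_0$, the right-hand side of \eqref{key} equals
\[
\int\E\left[g(s,X_{t_0})\,\varphi_t(s,X_t)\right]\pi(ds).
\]
Here $g(s,X_{t_0})$ is integrable, $\varphi_t\leq2$, and $\varphi_t(s,X_t)\to0$ in
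$L^1(\pi\otimes\PP)$ by \eqref{phi}. The integral therefore tends to $0$. Finally,
$\PP(X_t\in I\setminus G_t)\to0$ by \eqref{Psi}, and $I$ is open. Fatou's lemma now gives
\eqref{goal}.
\end{proof}

For small $\alpha$ the energy of \eqref{bridge} diverges too fast for \eqref{psiH} to be
useful. In that case, however, the path moves quickly and leaves little local time.

\begin{lemma}\label{fast}
Let $b(t,x)=-\alpha x/(T-t)$ with $\alpha>0$, and let $0<\eps<1$. For all $s<T$ and
$z\in\R$,
\[
\psi^b(s,z)\leq C(T-s)^{1/4}\left(1+\frac{|z|}{\sqrt{T-s}}\right)^{(1+\eps)/2}.
\]
\end{lemma}

\begin{proof}
By Brownian scaling we may take $s=0$ and $T=1$. Then $X_r=z(1-r)^\alpha+N_r$, where $N$
is the bridge started at $0$. For every $p\geq1$, the $L^p$ norm of
$\sup_{r\leq1/2}|b(r,X_r)|$ is at most $C_p(1+|z|)$. So $H\leq C(1+|z|)^2$, and it remains to
prove that $m\leq C(1+|z|)^{\eps-1}$. For $|z|\leq2$ this follows from \eqref{BY}.

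Let $|z|>2$ and $\Delta:=|z|^{\eps/2-2}$. Cut $[0,\frac12]$ into at most $z^2$ consecutive
intervals of length $\Delta$, the last one possibly shorter. Let $L_j^*$ be the maximum of
the local time accumulated during the $j$th interval. By \eqref{BY},
\[
\|L_j^*\|_{L^p}\leq C_p\big(\sqrt\Delta+\Delta|z|\big)\leq C_p|z|^{\eps/2-1}.
\]
Taking $p=4/\eps$, we get $\E\max_jL^*_j\leq C|z|^{2/p}|z|^{\eps/2-1}=C|z|^{\eps-1}$.

Let $K$ be the H\"older constant of order $\frac12-\frac{\eps}{16}$ of $N$ on $[0,\frac12]$. It has
moments of all orders. If $X_r=X_{r'}$ with $|r-r'|\geq\Delta$, then
$|N_r-N_{r'}|\geq c|z||r-r'|$, and so
\[
K\geq c|z|\Delta^{1/2+\eps/16}\geq c|z|^{\eps/8}.
\]
This last event has probability at most $Cz^{-4}$. Outside it, each level is visited
during at most two of the intervals. By \eqref{BY} with $p=2$ and the Cauchy--Schwarz
inequality,
\[
m\leq2\,\E\max_jL_j^*+C|z|\cdot|z|^{-2}\leq C|z|^{\eps-1}.\qedhere
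\]
\end{proof}

We come to the main results. Let $\Wc^x$ be the law of $\mu$ for a Brownian motion
started at $x$.

\begin{theorem}\label{thm1}
Let $b$ be a drift and $x\in\R$. Suppose that, for some $0\leq\kappa<\frac13$,
\[
\E^b_{0,x}\int_0^tb(s,X_s)^2ds\leq C(T-t)^{-\kappa},\qquad t<T.
\]
Then $X_T$ exists almost surely, and the measure
$A\mapsto\PP^b_{0,x}(\mu\in A,\ \inf X<X_T<\sup X)$ is absolutely continuous with respect to
$\Wc^x$.
\end{theorem}

\begin{proof}
By \eqref{psiH} and Jensen's inequality,
$\E^b_{0,x}\psi^b(s,X_s)\leq C(T-s)^{(1-3\kappa)/4}$. Also $\psi^0(s,z)\leq C(T-s)^{1/4}$ for all
$z$. Apply Lemma \ref{compare} with $b_1=b$ and $b_2=0$.
\end{proof}

Let $\Lc^x_\alpha$ be the law of $\mu$ for the $\alpha$-Brownian bridge \eqref{bridge} with the
initial condition $X_0=x$. Let $O$ be the set of measures which charge both
$(-\infty,0)$ and $(0,\infty)$.

\begin{theorem}\label{thm2}
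Let $\alpha,\beta>0$ and $x\in\R$.
\begin{itemize}
\item[(a)] The restrictions of $\Lc^x_\alpha$ and $\Lc^x_\beta$ to $O$ are equivalent.
\item[(b)] We have $\Lc^x_\alpha(O)=2\,\PP\big(Z>|x|\sqrt{(1-2\alpha)^+/T}\big)$. For
$\Lc^x_\alpha$-almost every $\mu\notin O$,
\[
\alpha=\lim_{\eps\downarrow0}\frac{\log\eps}{\log\mu([-\eps,\eps])}.
\]
\item[(c)] For every $\alpha>0$, the law $\Lc^0_\alpha$ is equivalent to $\Wc^0$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $b_1,b_2$ be the drifts with parameters $\alpha,\beta$, and put
$\eps:=\min(\alpha,\beta,\frac14)$. Under $\PP^{t,i}$, the function $v(s):=\E X_s^2$ satisfies
$v'\leq1-2\eps v/(T-s)$. Hence $v(s)\leq C(T-s)^{2\eps}$, with $C$ independent of $t$. By
Lemma \ref{fast} and Jensen's inequality,
\[
\E^{t,i}\psi^{b_i}(s,X_s)\leq C(T-s)^{\frac14+(\eps-\frac12)\frac{1+\eps}2}\leq C(T-s)^{\eps/4}.
\]
So Lemma \ref{compare} applies. Since $X_T=0$, the event $\{\inf X<X_T<\sup X\}$ is
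$\{\mu\in O\}$. Exchanging $\alpha$ and $\beta$ completes the proof of (a).

(b) We can write $X_t=(T-t)^\alpha B_{k(t)}$, where $k(t):=\int_0^t(T-s)^{-2\alpha}ds$ and $B$ is
a Brownian motion started at $xT^{-\alpha}$. Up to a null set, $\mu\in O$ if and only if $B$
reaches $0$ by time $k(T)$. This time is infinite for $\alpha\geq\frac12$, and equals
$T^{1-2\alpha}/(1-2\alpha)$ otherwise. The reflection principle gives $\Lc^x_\alpha(O)$. On the
complementary event, $|X_t|/(T-t)^\alpha$ stays between two positive random constants.
So does $\mu([-\eps,\eps])/\eps^{1/\alpha}$ for small $\eps$, and the limit follows.

(c) By (a) and (b), it suffices to treat the ordinary bridge $\alpha=1$. Its energy
diverges logarithmically, so $\Lc^0_1\ll\Wc^0$ by Theorem \ref{thm1}. For the converse,
let $\mathcal R_y$ be the law of $L_{0,\zeta}$ given $B_\zeta=y$ in the Ray--Knight theorem
(b), with $z=0$. The equations \eqref{ray} for $\mathcal R_y$ and $\mathcal R_0$ differ only in
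the drift between the levels $0$ and $y$. Under $\mathcal R_y$ the solution has dimension
$2$ there, and so it is bounded away from zero. Girsanov's theorem, localized at the
hitting times of $1/n$, gives $\mathcal R_y\ll\mathcal R_0$. Thus the unconditional law of
$L_{0,\zeta}$ is absolutely continuous with respect to $\mathcal R_0$. The scaling map
\[
f\longmapsto r^{-1}f(r\,\cdot),\qquad r:=\Big(T^{-1}\int_\R f\Big)^{1/2},
\]
sends these two laws to $\Wc^0$ and $\Lc^0_1$, respectively. Hence $\Wc^0\ll\Lc^0_1$.
\end{proof}

The condition $\inf X<X_T<\sup X$ cannot be removed from Theorem \ref{thm1}. Indeed, for
$x>0$ and $\frac13<\alpha<\frac12$, the bridge satisfies the energy bound with
$\kappa=1-2\alpha$. Yet with positive probability the support of $\mu$ begins exactly at
$0$, which is a null event for $\Wc^x$.

\begin{corollary}
Let $X$ be given by \eqref{bridge}.
\begin{itemize}
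\item[(a)] Let $t_1,t_2,\ldots$ be unobserved independent uniform times in $[0,T]$,
independent of $X$. If a statistic of $(X_{t_1},\ldots,X_{t_n})$ converges in probability to
a constant for one value of $\alpha\geq0$, then it converges to the same constant for all
values. In particular, there is no consistent estimator of $\alpha$.
\item[(b)] For each $t<T$, the laws of the pair $((X_s)_{s\leq t},\mu)$ are equivalent for
all $\alpha\geq\frac12$.
\end{itemize}
\end{corollary}

\begin{proof}
Given $\mu$, the variables $X_{t_j}$ are independent with law $\mu/T$. By Theorem
\ref{thm2}(c), the laws of the infinite sequence are equivalent, which gives (a). For
(b), the laws of $(X_s)_{s\leq t}$ are equivalent. So are the conditional laws of $\mu$, by
Theorem \ref{thm2}(a) and (b) applied on $[t,T]$.
\end{proof}

\section{The threshold $4/3$ and estimation of the drift parameter}

In this section $X$ solves \eqref{gbridge} with $\gamma>1$. For $0<\eps\leq1/e$, define
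\[
f_\eps(x):=x\,(x^2+\eps^2)^{-1/\gamma},\qquad c_\gamma:=\E|Z|^{2-2/\gamma},
\]
\begin{equation}\label{est}
V_\eps:=\frac{\gamma}{2c_\gamma|\log\eps|}\int_\R f_\eps'(x)\,\mu(dx),\qquad
\widehat\alpha_\eps:=\frac12|V_\eps|^\gamma.
\end{equation}
To study this estimator we write $u:=T-t$, $h(t):=\alpha u^{-\gamma}$, $v(t):=\E X_t^2$ and
\[
A_\eps:=\int_0^Th(t)X_tf_\eps(X_t)\,dt,\qquad M^\eps_t:=\int_0^tf_\eps(X_s)\,dW_s.
\]

\begin{lemma}\label{moments}
Let $\alpha>0$ and $\gamma>1$. Uniformly in $0\leq t<T$,
\begin{equation}\label{var}
2h(t)v(t)=1+O(u^{\gamma-1}),\qquad c\,tu^\gamma\leq v(t)\leq C\,tu^\gamma.
\end{equation}
Uniformly in $\eps$,
\begin{equation}\label{A}
\E A_\eps=\frac{c_\gamma}{\gamma}(2\alpha)^{1/\gamma}|\log\eps|+O(1),\qquad
\mathrm{Var}(A_\eps)\leq C.
\end{equation}
If $\gamma\geq\frac43$, then also
\begin{equation}\label{M}
\E\,(M^\eps_T)^2\leq C|\log\eps|.
\end{equation}
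\end{lemma}

\begin{proof}
We have $v'=1-2hv$ and $v(0)=0$. So $G:=(2hv-1)u^{1-\gamma}$ satisfies
\[
G'=u^{-\gamma}\left[\gamma-\left(2\alpha-(2\gamma-1)u^{\gamma-1}\right)G\right].
\]
For $t$ near $T$, the function $|G|$ therefore decreases whenever it exceeds
$\gamma/\alpha$. Hence $G$ is bounded, which is the first part of \eqref{var}. The second part
follows, because $v>0$ on $(0,T)$ and $v'(0)=1$.

Let $\chi(y):=\E[Z^2(Z^2+y)^{-1/\gamma}]$. Then $\chi(y)\leq y^{-1/\gamma}$ and
\[
0\leq c_\gamma-\chi(y)\leq\E\left[|Z|^{2-2/\gamma}\min(1,y/Z^2)\right]
\leq\sqrt y\;\E|Z|^{1-2/\gamma}=C\sqrt y.
\]
Moreover, by \eqref{var},
\[
\E A_\eps=\int_0^Thv^{1-1/\gamma}\,\chi(\eps^2/v)\,dt,\qquad
hv^{1-1/\gamma}=\frac{(2\alpha)^{1/\gamma}}{2u}\left(1+O(u^{\gamma-1})\right).
\]
The range $u>T/2$ contributes $O(1)$. So does the range $u<\eps^{2/\gamma}$, where the
integrand is at most $C\eps^{-2/\gamma}$. On the remaining range the integrand equals
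\[
\frac{c_\gamma(2\alpha)^{1/\gamma}}{2u}+O(u^{\gamma-2})+O(\eps u^{-1-\gamma/2}),
\]
and both error terms have bounded integrals. This proves the first part of
\eqref{A}.

The $L^2$ norm of $h(t)X_tf_\eps(X_t)$ is at most $Chv^{1-1/\gamma}\leq C/u$. For $0<s<t$, the
correlation of $X_s$ and $X_t$ is
\[
\varrho(s,t)=e^{-\int_s^th}\sqrt{v(s)/v(t)}=\exp\left(-\int_s^t\frac{dr}{2v(r)}\right).
\]
By expansion in Hermite polynomials, functions of $X_s$ and of $X_t$ have correlation
at most $\varrho(s,t)$. Since $\int_s^T\frac{\varrho(s,t)}{2v(t)}dt\leq1$, we obtain
\[
\mathrm{Var}(A_\eps)\leq C\int_0^T\frac{ds}{T-s}\int_s^T\frac{\varrho(s,t)}{T-t}\,dt
\leq C\int_0^T\frac{1}{T-s}\,\sup_{t\geq s}\frac{v(t)}{T-t}\,ds
\leq C\int_0^T(T-s)^{\gamma-2}ds,
\]
which is finite.

It remains to prove \eqref{M}. If $\gamma>\frac43$, then $f_\eps(x)^2\leq|x|^{2-4/\gamma}$, and the
exponent exceeds $-1$. So $\E f_\eps(X_t)^2\leq Cv^{1-2/\gamma}\leq Ct^{1-2/\gamma}u^{\gamma-2}$, which is
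integrable. If $\gamma=\frac43$, then $f_\eps(x)^2\leq1/|x|$ and
\begin{equation}\label{log}
\int_{-1}^1f_\eps(x)^2dx=2|\log\eps|+O(1).
\end{equation}
So $\E f_\eps(X_t)^2\leq1+C|\log\eps|\,v^{-1/2}$, and $v^{-1/2}\leq Ct^{-1/2}u^{-2/3}$ is integrable.
\end{proof}

The next theorem, together with Theorem \ref{thm2}(c) for $\gamma=1$, gives the dichotomy
announced in the introduction. Note that $\Lc_{0,\gamma}=\Wc^0$.

\begin{theorem}\label{thm3}
Let $X$ be given by \eqref{gbridge} and $\widehat\alpha_\eps$ by \eqref{est}.
\begin{itemize}
\item[(a)] If $1<\gamma<\frac43$, then $\Lc_{\alpha,\gamma}\sim\Wc^0$ for every $\alpha>0$.
\item[(b)] If $\gamma\geq\frac43$, then for every $\alpha\geq0$ we have $\widehat\alpha_\eps\to\alpha$ in
probability as $\eps\downarrow0$, and almost surely along $\eps=e^{-n^2}$. In particular, the
laws $\Lc_{\alpha,\gamma}$, $\alpha\geq0$, are mutually singular.
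\item[(c)] If $\gamma=\frac43$ and $\alpha>0$, then $\mu$ has a continuous density $L$ with
$L(0)>0$ and, as $\eps\downarrow0$,
\[
\sqrt{\frac{|\log\eps|}{L(0)}}\,\left(\alpha-\widehat\alpha_\eps\right)
\overset{law}{\longrightarrow}
\mathcal N\left(0,\ \frac{128\sqrt{2\alpha}}{81\,(\E|Z|^{1/2})^2}\right).
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) By \eqref{var}, the expected energy up to time $t$ is
$\int_0^th^2v\,ds\leq C(T-t)^{1-\gamma}$. The path takes both signs, since it starts at $0$,
and it ends at $0$. So $\Lc_{\alpha,\gamma}\ll\Wc^0$ by Theorem \ref{thm1}.

For the converse we use Lemma \ref{compare} with $x=0$, $b_1(t,z)=-z/(T-t)$ and
$b_2(t,z)=-h(t)z$. Condition \eqref{cond} for $i=1$ was checked in the proof of Theorem
\ref{thm2}. Choose $t_*$ such that $h(t)\geq1/(T-t)$ for $t\geq t_*$. For such $t$, put
$w(s):=\E^{t,2}X_s^2$. Then $w'\leq1-2w/(T-s)$ on $[0,T)$, so $w(s)\leq T-s$. For $s\geq t$ we
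have $2hw=1-w'$, and therefore
\[
\int_s^{\bar s}h^2w\,dr\leq\frac{h(\bar s)}2\left(\bar s-s+w(s)\right)\leq C(T-s)^{1-\gamma}.
\]
By \eqref{psiH} and Jensen's inequality, \eqref{cond} holds for $i=2$ with
$\delta=1-\frac{3\gamma}4>0$. Thus $\Lc^0_1\ll\Lc_{\alpha,\gamma}$, and Theorem \ref{thm2}(c) gives
$\Wc^0\ll\Lc_{\alpha,\gamma}$.

(b) Let $F_\eps$ be the primitive of $f_\eps$ which vanishes at $0$. It satisfies
$|F_\eps(x)|\leq C|x|^{2-2/\gamma}$. For $\alpha>0$, apply It\^o's formula to $F_\eps(X_t)$ and let
$t\uparrow T$. Since $X_t\to0$ in $L^2$, we get $\frac12\int f_\eps'\,d\mu=A_\eps-M^\eps_T$. By
\eqref{A},
\begin{equation}\label{expansion}
V_\eps-(2\alpha)^{1/\gamma}=\frac{\gamma}{c_\gamma}\,\frac{R_\eps-M^\eps_T}{|\log\eps|},
\qquad\text{where }\sup_\eps\E R_\eps^2<\infty.
\end{equation}
For $\alpha=0$, formula \eqref{expansion} holds with $R_\eps=F_\eps(W_T)$, and the proof of
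\eqref{M} applies with $v(t)=t$. In both cases,
\[
\E\left(V_\eps-(2\alpha)^{1/\gamma}\right)^2\leq\frac{C}{|\log\eps|}.
\]
This bound tends to $0$ and is summable along $\eps=e^{-n^2}$, which proves (b).

(c) We have $\E\int_t^Th(s)|X_s|\,ds\leq C(T-t)^{1/3}$. By \eqref{BY}, $L_{0,t}$ converges
uniformly as $t\uparrow T$, so $L$ is continuous. Also $L(0)>0$, as for Brownian motion.
Put $N^\eps:=M^\eps/\sqrt{|\log\eps|}$. By \eqref{log} and the bound $f_\eps(x)^2\leq1/|x|$, almost
surely
\[
\langle N^\eps\rangle_T=\frac{\int f_\eps^2L\,dx}{|\log\eps|}\longrightarrow2L(0),\qquad
\sup_{t\leq T}|\langle N^\eps,W\rangle_t|\leq\frac{\int|x|^{-1/2}L(x)\,dx}{\sqrt{|\log\eps|}}
\longrightarrow0.
\]
Continue $N^\eps$ and $W$ after time $T$ by independent Brownian motions, and write
$N^\eps=B^\eps_{\langle N^\eps\rangle}$ with $B^\eps$ a Brownian motion. By the asymptotic form of
Knight's theorem \cite[Theorem XIII.2.3]{RY}, the vanishing of the bracket implies that
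$(W,B^\eps)$ converges in law to a pair of independent Brownian motions. Since $L(0)$ is a
functional of $W$, it follows that $N^\eps_T/\sqrt{L(0)}$ converges in law to
$\mathcal N(0,2)$.

The derivative of $V\mapsto\frac12V^{4/3}$ at $(2\alpha)^{3/4}$ is $\frac23(2\alpha)^{1/4}$. So, by
\eqref{expansion},
\[
\sqrt{|\log\eps|}\,(\alpha-\widehat\alpha_\eps)-\frac{8\,(2\alpha)^{1/4}}{9\,c_{4/3}}\,N^\eps_T
\longrightarrow0\qquad\text{in probability},
\]
and (c) follows.
\end{proof}

For $\gamma=\frac43$ the expected energy is $O((T-t)^{-1/3})$ and the path ends in the
interior of its range, while $\Lc_{\alpha,4/3}\perp\Wc^0$. Theorem \ref{thm1} therefore does
not extend to $\kappa=\frac13$.

\end{document}
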